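# Which Graphs Can Be Ironed? Toward a Sharp Convergence Theory for the Discrete Ricci Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete Ricci flow rescales the edges of a graph in order to equalize their Lin–Lu–Yau curvature. Naama, Salamatian and Bronzino state that on every weighted graph it converges to a unique metric of constant curvature. Both existence and uniqueness of this metric can fail. In this paper we give necessary and sufficient conditions for each, valid for all weighted graphs and decidable in polynomial time, and we show that convergence is exponential whenever the metric exists. We then prove that it exists on every unweighted graph of girth at least seven, and that seven cannot be replaced by six. It also exists on every graph for almost all weights. It is unique on unweighted graphs of girth at least ten, on weighted triangle-free graphs with a cut vertex, and with high probability on sparse random graphs.

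## 1 Introduction

A network is easier to analyze when the lengths of its edges can be compared with one another. Ollivier [2] defined a Ricci curvature through optimal transport and suggested letting distances evolve by it. Naama, Salamatian and Bronzino [1] use such a flow to "iron" a graph before embedding it. Their main theorem [1, Section 5.1] asserts convergence, on any weighted graph, to a unique fixed point at which all edges have the same curvature.

An embedding needs more than the existence of a limit. No edge should shrink to a point, and the outcome should not depend on the initial lengths. We say that the flow **irons** a graph if, from every initial metric, it converges exponentially fast to a metric with positive lengths and constant curvature. It irons the graph **uniquely** if the limit is the same for all initial metrics. Our aim is to *determine which graphs the flow irons, and which it irons uniquely*.

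The paper makes four contributions.

1. **We characterize both properties for all weighted graphs.** We also parametrize all constant curvature metrics (Theorem 5.3). For rational weights the two properties can be decided in polynomial time (Theorem 7.1).
2. **We find the exact girth threshold for ironing.** Every unweighted graph of girth at least 7 is ironed, whatever its degrees (Theorem 5.4). Some graph of girth 6 has no constant curvature metric (Theorem 6.1).
3. **We prove that failure of existence is exceptional, and give conditions for uniqueness.** Every graph is ironed for almost all weights (Theorem 5.8). The limit is unique for unweighted graphs of girth at least 10, and for triangle-free graphs with a cut vertex and arbitrary weights (Theorem 5.7).
4. **We prove unique ironing for three of the random models tested in [1].** These are random regular graphs, and Erdős–Rényi graphs and block models in a sparse range (Theorem 6.3).

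## 2 Motivation and background

Some hypothesis has to be added to the theorem of [1]. A triangle with a pendant edge has no constant curvature metric, and a 4-cycle has a continuum of non-proportional ones (Section 6.1).

The closest general result is due to Li and Münch [5]. They delete edges whose length becomes too large relative to an adjacent edge, and prove convergence to constant curvature on each remaining component. This does not say whether the original graph has a constant curvature metric. Trees do: there the flow is linear, and Perron–Frobenius theory gives a unique such metric [6, 7]. Bai, Liu and Lai [6] prove that the continuous-time flow on a tree converges to it. Large girth does not reduce our problem to trees, because a long cycle of short edges can serve as a shortcut.

Two related works treat other equations. Lin and Liu [8] obtain exponential convergence at girth at least 6 for a flow that changes the weights of the random walk. Here the walk is fixed and the distances change. Völlering [9] asks for constant curvature on all pairs of states of a Markov chain. He connects degeneracy and non-uniqueness with quotients of the chain, an idea that we reuse in Lemma 4.2.

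Section 5.1 is modelled on the theory of value iteration of Schweitzer and Federgruen [11] and on the spectral theorem of Akian and Gaubert [12], where eigenvectors are determined by their critical coordinates. Exponential rates for convergent orbits of nonexpansive piecewise affine maps appear in Lins [13]. General criteria for positive eigenvectors are given in [14, 15]. We prove the versions that we need.

## 3 Definitions

Throughout, $G=(V,E,w)$ is a finite, simple, connected graph with at least three vertices and fixed positive weights. It is *unweighted* if $w\equiv1$. Inequalities between vectors are coordinatewise.

### 3.1 Optimal transport in graphs

Put
$$P(x,y)=\frac{w_{xy}}{\sum_z w_{xz}},\qquad \Delta=P-I,\qquad \mu_x^\alpha=\alpha\delta_x+(1-\alpha)P(x,\cdot),\qquad \mu_x=\mu_x^{1/2}.$$
For $\ell\in[0,\infty]^E$, let $d_\ell$ be the shortest path distance and $W_\ell$ the corresponding optimal transport cost, with $0\cdot\infty=0$. We call $\ell$ a *metric* if $0<\ell<\infty$ and every edge is a shortest path.

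A *routing* of an edge $xy$ consists of an extreme transport plan $\pi$ from $\mu_x$ to $\mu_y$, together with a simple path from $u$ to $v$ whenever $\pi(u,v)>0$. Its load vector $r\in[0,1]^E$ records the mass passing through each edge, and we denote the routing by $r$ too. There are finitely many routings. None has zero load, since $\mu_x\ne\mu_y$. Define
$$T\ell(xy)=W_\ell(\mu_x,\mu_y)=\min\{r\cdot\ell:\ r\text{ a routing of }xy\}.\tag{1}$$

The map $T$ is monotone, homogeneous, superadditive and continuous on $[0,\infty]^E$. It preserves positivity. By the triangle inequality for $W_\ell$, every edge is a shortest path for $T\ell$.

Let $U_{xy}$ consist of $x$, $y$ and their neighbors. If $f:U_{xy}\to\mathbb R$ is 1-Lipschitz for $d_\ell$, then
$$2\,T\ell(xy)\ge f(y)-f(x)+Pf(y)-Pf(x).\tag{2}$$

### 3.2 Discrete Ricci curvature

The Lin–Lu–Yau curvature [3] of a metric $\ell$ is
$$\kappa_\ell(xy)=\lim_{\alpha\to1}\frac1{1-\alpha}\Big(1-\frac{W_\ell(\mu_x^\alpha,\mu_y^\alpha)}{\ell(xy)}\Big).$$
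The next lemma combines results of Münch and Wojciechowski [4] and of Liu and Yang [10]. We recall the argument of [10].

**Lemma 3.1.** *For finite $\ell\ge0$,*
$$T\ell(xy)=d_\ell(x,y)+\tfrac12\max_f\big(\Delta f(y)-\Delta f(x)\big),$$
*where $f$ ranges over 1-Lipschitz functions with $f(y)-f(x)=d_\ell(x,y)$. If $\ell$ is a metric, then $T\ell=\ell\,(1-\kappa_\ell/2)$.*

*Proof.* For $\alpha>1/2$, every plan from $\mu_x^\alpha$ to $\mu_y^\alpha$ sends positive mass from $x$ to $y$. An optimal dual function therefore has $f(y)-f(x)=d_\ell(x,y)$. Hence $W_\ell(\mu_x^\alpha,\mu_y^\alpha)$ equals $d_\ell(x,y)$ plus $1-\alpha$ times the displayed maximum. Let $\alpha$ tend to $1/2$ and to $1$. ∎

## 4 Discrete Ricci flow

The flow of [1] multiplies each length by $1-\kappa_\ell/2$ and rescales the average length to one. By Lemma 3.1, it is
$$\hat\ell^{\,k}=|E|\,\frac{T^k\ell}{\|T^k\ell\|_1},$$
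and the constant curvature metrics are exactly the positive eigenvectors of $T$. We introduce closed convex cones $K_\lambda$ and two constants:
$$K_\lambda=\{\ell\in[0,\infty)^E:T\ell\ge\lambda\ell\},\qquad \lambda_*=\sup\{\lambda:K_\lambda\ne\{0\}\},\qquad \rho=2\lambda_*-2.$$
We have $\lambda_*\ge\min T\mathbf 1>0$. Moreover,
$$0<v<\infty\ \text{ and }\ Tv\le\lambda v\quad\Longrightarrow\quad\lambda_*\le\lambda.\tag{3}$$
To see this, scale a nonzero $\ell\in K_{\lambda'}$ so that $\ell\le v$ with equality at some edge. Applying $T$ at that edge gives $\lambda'\le\lambda$. In particular, every constant curvature metric has eigenvalue $\lambda_*$ and curvature $-\rho$.

A *barrier* is a vector $a\in[1,\infty]^E$ with $\min a=1$ and $Ta\le\lambda_*a$. Its *domain* is the set of edges on which it is finite. Barriers describe a degenerating metric at the scale of its shortest edge.

**Lemma 4.1.** *There is a finite nonzero $b\ge0$ with $Tb=\lambda_*b$. If $G$ has no constant curvature metric, then $b$ can be chosen to vanish on the domain of a barrier. Always $\rho<2$, and $\rho\le2-4/\deg_{\max}$ if $G$ is unweighted.*

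*Proof.* For $\varepsilon>0$, Brouwer's theorem gives $\ell_\varepsilon>0$ with $\|\ell_\varepsilon\|_1=1$ and $T\ell_\varepsilon+\varepsilon\mathbf 1=\lambda_\varepsilon\ell_\varepsilon$. By (3), $\lambda_\varepsilon\ge\lambda_*$. Along a sequence $\varepsilon\to0$ we may assume
$$\ell_\varepsilon\to b,\qquad\lambda_\varepsilon\to\lambda,\qquad\ell_\varepsilon/\min\ell_\varepsilon\to a\in[1,\infty]^E.$$
Then $Tb=\lambda b$, so $\lambda=\lambda_*$, and $a$ is a barrier. If $b>0$, it is a constant curvature metric. Otherwise $\min\ell_\varepsilon\to0$, so $b$ vanishes wherever $a$ is finite.

Since $b=Tb/\lambda_*$, every edge is a shortest path for $b$. At a longest edge $xy$ of $b$, Lemma 3.1 gives $\rho\le2-2P(x,y)-2P(y,x)$. ∎

A nonempty set $A\subseteq E$ is *closed* if each of its edges has a routing supported in $A$. The domain of a barrier is closed. The *blocks* of $A$ are the components of $(V,A)$. We call $G$ *lean* if the edges lying in no triangle form a connected spanning subgraph. Triangle-free graphs are lean.

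**Lemma 4.2.** *Let $A$ be closed.*

1. *For blocks $C,C'$, the number $P(x,C')$ is the same for all $x\in C$. We write it $P(C,C')$.*
2. *If there are several blocks, every vertex has a neighbor in another block.*
3. *If $G$ is lean, every vertex meets an edge of $A$.*

*Proof.* A routing supported in $A$ moves no mass between blocks. So $\mu_x(C')=\mu_y(C')$ for $xy\in A$, which gives the first claim. The second follows because $G$ is connected.

If the third fails, some edge $xu$ in no triangle joins an endpoint of an edge $xy\in A$ to a singleton block $\{u\}$. Then $P(y,u)=P(x,u)>0$, so $xyu$ is a triangle. ∎

## 5 Convergence and Uniqueness

### 5.1 Convergence

Write $F=T/\lambda_*$. In the next two lemmas we fix a constant curvature metric $\ell^*$, and call a routing *tight* if it is optimal for $\ell^*$. A nonempty set $Z\subseteq E$ is *recurrent* if each $e\in Z$ has a tight routing supported in $Z$, and the following digraph on $Z$ is strongly connected: $e\to e'$ when some such routing of $e$ loads $e'$.

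With the step size $1/2$ of [1], an optimal routing of an edge need not use that edge. We must therefore exclude oscillations by a geometric argument.

**Lemma 5.1.** *The digraph of a recurrent set $Z$ is aperiodic.*

*Proof.* Suppose that $\chi:Z\to\mathbb Z/p$, with $p\ge2$, increases by one along every arc. In a tight routing, any path can be replaced by another shortest path with the same ends.

Consider a tight routing of $xy\in Z$ supported in $Z$, with plan $\pi$. We have $\pi(x,y)=0$, since otherwise this mass could use the edge $xy$ and create a loop. Now $\mu_x(x)=\frac12=\mu_y(V\setminus\{y\})$, so $\pi(x,v)=\mu_y(v)$ for every $v\ne y$. The same holds with $x$ and $y$ exchanged. Thus the routing contains a path from each endpoint of the edge to every further neighbor of the other endpoint.

Choose $e=xy\in Z$, named so that $y$ has a neighbor $v\ne x$. The path from $x$ to $v$ begins with an edge $e'=xu\in Z$. Since $\chi(e')=\chi(e)+1$, we have $u\ne y$. The routings of $e$ and $e'$ both contain a shortest path between $u$ and $y$. The second of these paths consists of edges with label $\chi(e)+2$. Substituting it into the routing of $e$ shows that the same edges have label $\chi(e)+1$, a contradiction. ∎

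**Lemma 5.2.** *Let $u,v$ be positive and finite, with $Fu\ge u$ and $Fv\le v$. Let $Y$ be the set of edges where $u/v$ is maximal. Every $v$-optimal routing of an edge of $Y$ is supported in $Y$, and $Y$ contains a recurrent set.*

*Proof.* Put $t=\max u/v$. If $e\in Y$ and $r$ is a $v$-optimal routing of $e$, then
$$\lambda_*u(e)\le r\cdot u\le t\,r\cdot v\le t\lambda_*v(e)=\lambda_*u(e).$$
So $r$ is supported in $Y$ and $r\cdot v=\lambda_*v(e)$.

Choose one such routing for each $e\in Y$, and let $Z$ be a terminal strongly connected component of the resulting digraph. On $Z$ these routings are the rows of an irreducible matrix $M$ with $Mv=\lambda_*v$. Also $M\ell^*\ge\lambda_*\ell^*$ on $Z$, by (1). Pairing with the positive left Perron vector of $M$ forces equality. The chosen routings are therefore tight, and $Z$ is recurrent. ∎

For an arbitrary weighted graph, set
$$K=K_{\lambda_*},\qquad R=\{e\in E:\ F\ell(e)=\ell(e)\text{ for all }\ell\in K\}.$$

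**Theorem 5.3.** *The following are equivalent.*

* *(a) The flow irons $G$.*
* *(b) $G$ has a constant curvature metric.*
* *(c) $K$ contains a positive vector, and no nonzero vector of $K$ vanishes on $R$.*

*When they hold, restriction to $R$ is a bijection from the constant curvature metrics onto $\{\ell|_R:\ell\in K,\ \ell>0\}$. The flow then irons $G$ uniquely if and only if $\{\ell|_R:\ell\in K\}$ is a ray.*

*Proof.* Clearly (a) implies (b). Assume (b), fix $\ell^*$, and let $\ell_k=F^k\ell_0$ with $\ell_0>0$. The orbit stays between two positive multiples of $\ell^*$.

**Convergence.** For a recurrent set $Z$, let row $e$ of $M_Z$ be the average of the tight routings of $e$ supported in $Z$, divided by $\lambda_*$. By Lemma 5.1, $M_Z$ is primitive. It fixes $\ell^*|_Z$, so $M_Z^j\to\ell^*|_Z\,\nu^{\mathsf T}$, where $\nu>0$ is its left fixed vector with $\nu\cdot\ell^*=1$.

On $Z$ we have $\ell_{k+j}\le M_Z^j\ell_k$. Hence $\nu\cdot\ell_k$ decreases to some $c$, and $\limsup\ell_k\le c\ell^*$ on $Z$. Since $\nu>0$, these two facts give $\ell_k\to c\ell^*$ on $Z$.

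Now put $u=\limsup\ell_k$ and $v=\liminf\ell_k$ on all of $E$. Monotonicity and continuity give $Fu\ge u$ and $Fv\le v$. By Lemma 5.2, $\max u/v$ is attained on a recurrent set, where it equals one. So the orbit converges to a positive fixed point of $F$.

**Rate.** Take this limit as $\ell^*$. For small $h\in\mathbb R^E$,
$$F(\ell^*+h)=\ell^*+Hh,\qquad Hh(e)=\lambda_*^{-1}\min\{r\cdot h:\ r\text{ a tight routing of }e\}.$$
The map $H$ is positively homogeneous and nonexpansive for $\|h\|=\max|h|/\ell^*$. Therefore $\{h:H^kh\to0\}$ is a closed invariant cone. On its unit sphere, $\|H^kh\|$ decreases to zero uniformly, by Dini's theorem. So there is $j$ with $\|H^jh\|\le\frac12\|h\|$ on the whole cone. The cone contains $\ell_k-\ell^*$ for large $k$. This proves (a).

**Parametrization.** If $Z$ is recurrent and $\ell\in K$, then $\ell\le F\ell\le M_Z\ell$ on $Z$. Pairing with $\nu$ gives equality, so $Z\subseteq R$. By Lemma 5.2, applied in both directions, two constant curvature metrics that agree on $R$ are equal.

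The orbit of a positive $\ell\in K$ is nondecreasing, stays in $K$, and is constant on $R$. Its limit is a constant curvature metric that dominates $\ell$ and agrees with it on $R$. This proves the bijection. The uniqueness criterion follows, since positive vectors are dense in $K$.

If $z\in K$ vanishes on $R$, the limit of the orbit of $\ell^*+z$ must be $\ell^*$. Hence $z=0$, and (c) holds.

**(c) implies (b).** Take a positive $\ell\in K$. If its nondecreasing orbit were unbounded, a limit point of $F^k\ell/\|F^k\ell\|_1$ would be a nonzero vector of $K$ vanishing on $R$. So the orbit is bounded and converges to a positive fixed point. ∎

### 5.2 Graphs of girth seven

When ironing fails, Lemma 4.1 provides two scales: $a$ measures distances inside blocks, and $b$ measures distances between them. We show that at girth seven these two scales are incompatible.

**Theorem 5.4.** *The flow irons every unweighted graph of girth at least 7.*

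*Proof.* Suppose not. By Theorem 5.3 and Lemma 4.1, there is a barrier $a$ with domain $A$ and a nonzero eigenvector $b$ vanishing on $A$. As $b(xy)=d_b(x,y)$ on edges, $A$ has several blocks.

By Lemma 4.2, every block contains an edge of $A$. No block has exactly two vertices. Otherwise both ends of an edge in an adjacent block would have a neighbor in it, giving a cycle of length 3 or 4.

**Step 1: inside a block.** For a block $C$, let $xy$ be an edge in $C$ minimizing $a$, with $\deg x\le\deg y$. Put
$$m_C=a(xy),\quad D_C=\deg x,\quad q_C=1-P(C,C),\quad\eta_C=2P(C,C)-\frac2{\deg x}-\frac2{\deg y}.$$
Every block $C'$ adjacent to $C$ has $P(C,C')\ge1/D_C$.

Let $i=D_CP(C,C)$ be the number of neighbors of $x$ in $C$. If $i\ge2$, then $\eta_C\ge(2i-4)/D_C$. If $i=1$, then $y$ has at least two neighbors in $C$, so $\deg y\ge2D_C$ and $\eta_C\ge-1/D_C$. Since $q_C=1-i/D_C$, in both cases
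$$\eta_C\ge-\frac1{D_C},\qquad\eta_C+\frac53q_C+\frac{10}{3D_C}\ge\frac53.\tag{4}$$

Define $f$ on $U_{xy}$ as follows.

* In $C$, set $f(x)=0$ and $f(y)=m_C$. Set $f=-m_C$ on the other neighbors of $x$, and $f=2m_C$ on the other neighbors of $y$.
* In each block $C'\ne C$, set $f=0$ on the neighbors of $x$, and $f=4m_{C'}$ on the neighbors of $y$.

This function is 1-Lipschitz for $d_a$. Indeed, distinct blocks are at infinite distance. In $C$, edges have length at least $m_C$ and there are no cycles of length at most 5. In $C'$, a path from a neighbor of $x$ to a neighbor of $y$ avoids $x$ and $y$, so it has at least $7-3=4$ edges.

Inserting $f$ into (2) gives
$$(2+\rho)m_C\ge(2-q_C+\eta_C)m_C+4\sum_{C'\ne C}P(C,C')m_{C'},$$
that is,
$$4\sum_{C'\ne C}P(C,C')m_{C'}\le(\rho+q_C-\eta_C)m_C.\tag{5}$$

**Step 2: a lower bound on $\rho$.** We claim that every block satisfies
$$\rho\ge\frac53q_C-\frac1{D_C}.\tag{6}$$

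*First case:* $m_{C'}\ge\frac23m_C$ for all adjacent blocks $C,C'$. Then (5) gives $\rho\ge\frac53q_C+\eta_C$, and (6) follows from (4).

*Second case:* some block $C$ has an adjacent block $C_1$ with $m_{C_1}>\frac32m_C$. Choose such a $C$ with $m_C$ minimal. Every block $C'$ adjacent to $C$ has $m_{C'}\ge\frac23m_C$, since otherwise $C'$ would be a smaller choice. Thus
$$\sum_{C'\ne C}P(C,C')m_{C'}\ge\Big(\frac23q_C+\frac5{6D_C}\Big)m_C.$$
By (5) and (4), $\rho\ge\eta_C+\frac53q_C+\frac{10}{3D_C}\ge\frac53$. This implies (6) for all blocks.

Combining (4), (5) and (6), we obtain
$$\sum_{C'\ne C}P(C,C')(m_C+m_{C'})\le\frac{5q_C+\rho-\eta_C}4\,m_C\le\Big(\rho+\frac1{D_C}\Big)m_C.\tag{7}$$

**Step 3: between blocks.** The distance $d=d_b$ depends only on blocks. Choose adjacent blocks $C,C'$ maximizing
$$t=\frac{d(C,C')}{m_C+m_{C'}}.$$
Then $t>0$. Take an edge $xy$ with $x\in C$ and $y\in C'$. Lemma 3.1 gives a function $f$, 1-Lipschitz for $d$ and hence constant on blocks, with
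$$f(y)-f(x)=d(C,C'),\qquad\Delta f(y)-\Delta f(x)=\rho\,d(C,C').$$
Using (7) and $d(C,C')>tm_C$,
$$\begin{aligned}-\Delta f(x)&\le\sum_{C''\ne C}P(C,C'')\,d(C,C'')-2P(C,C')\,d(C,C')\\&\le t\Big(\rho+\frac1{D_C}\Big)m_C-\frac{2\,d(C,C')}{D_C}<t\rho\,m_C.\end{aligned}$$
Symmetrically, $\Delta f(y)<t\rho\,m_{C'}$. Adding gives $\rho\,d(C,C')<\rho\,d(C,C')$, a contradiction. ∎

### 5.3 Uniqueness of the limit

Call a closed set *saturated* if, for some metric, it supports every optimal routing of each of its edges.

**Lemma 5.5.** *If the flow does not iron $G$ uniquely, there is a barrier $a$ whose domain either has several blocks or is one of two disjoint saturated sets. If $G$ is also lean, every vertex meets an edge on which $a=\infty$.*

*Proof.* If there is no constant curvature metric, Lemma 4.1 gives the first alternative. Otherwise, by Theorem 5.3, there are two non-proportional ones, $u$ and $v$. The sets $A$ and $B$ on which $u/v$ is maximal and minimal are disjoint. They are saturated by Lemma 5.2. Put $a=v/\min_Av$ on $A$ and $a=\infty$ elsewhere.

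The last claim follows from Lemma 4.2(2) in the first case, and from Lemma 4.2(3) applied to $B$ in the second. ∎

Given an integer $L\ge6$, call an edge *free* if it lies on no cycle of length less than $L$.

**Lemma 5.6.** *Let $xy$ be in the domain of a barrier $a$. Let $X$ be the set of neighbors $u\ne y$ of $x$ with $xu$ free, and define $Y$ in the same way at $y$. Put $\phi(u)=\min\{a(xu),L-5\}$. Then*
$$(2+\rho)\,a(xy)\ge1-P(x,y)+2P(y,Y)+\sum_{u\in X}P(x,u)\phi(u).$$

*Proof.* On $U_{xy}$, set $f=-\phi$ on $X$, $f(y)=1$, $f=2$ on $Y$, and $f=0$ elsewhere. No vertex of $X\cup Y$ is a common neighbor of $x$ and $y$. The claim is therefore (2), once we know that $f$ is 1-Lipschitz for $d_a$.

A vertex of $Y$ has no neighbor in $U_{xy}$ except $y$. Since $a\ge1$, the function is 1-Lipschitz outside $X$. Also $d_a(x,u)\ge\phi(u)$ for $u\in X$, so $|f(z)|\le d_a(x,z)$ on $U_{xy}$.

Consider a simple path from $u\in X$ to another vertex $z\in U_{xy}$. If it begins with $ux$, its length is at least $\phi(u)+|f(z)|$. Otherwise it avoids the edge $ux$, and it can be continued to $x$ by at most two edges other than $ux$. It then has at least $L-3$ edges, while $\max f-\min f\le L-3$. ∎

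**Theorem 5.7.** *Let $g$ be the girth of $G$, and let $\Lambda$ be the largest ratio between the weights of two edges sharing a vertex. The flow irons $G$ uniquely in each of these cases.*

* *(a) $g\ge6+4\Lambda$. This includes all unweighted graphs of girth at least 10.*
* *(b) $G$ is unweighted and $g>10-4\deg_{\min}/\deg_{\max}$.*
* *(c) $G$ is lean and has a cut vertex, with arbitrary weights.*

*Proof.* Trees fall under (c), so assume $g<\infty$ in (a) and (b). Suppose the conclusion fails, and take $a$ from Lemma 5.5. Choose an edge with $a(xy)=1$ and $P(x,y)\ge P(y,x)$. There is an edge $xz$ with $a(xz)=\infty$. Lemma 5.6 with $L=g$ gives
$$\rho\ge2-4P(x,y)+(g-6)P(x,z).$$
In case (a) this yields $\rho\ge2$. In case (b) we may assume $g<10$, and it yields $\rho\ge2-(10-g)/\deg_{\min}>2-4/\deg_{\max}$. Both contradict Lemma 4.1.

For (c), let $o$ be a cut vertex. We first show that a closed set has one block. Let $C$ be the block of $o$. By Lemma 4.2(3), it contains a neighbor $y$ of $o$. Every other block lies in a single component of $G-o$. If $C'\ne C$ lies outside the component of $y$, then $P(o,C')=P(y,C')=0$. So $C$ contains all neighbors of $o$ outside that component. Repeating the argument with one of them in place of $y$ shows that $C$ contains all neighbors of $o$. By Lemma 4.2(2), $C=V$.

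Now fix a neighbor $u$ of $o$, and let $A$ be saturated. Since $A$ has one block, it contains an edge $oy$ with $y$ and $u$ in different components of $G-o$. An optimal routing of $oy$ carries the mass at $u$ to or through $o$. We may replace the initial part of such a path by the edge $uo$, which is a shortest path. So $uo$ belongs to every saturated set. Neither alternative of Lemma 5.5 can occur. ∎

**Theorem 5.8.** *Fix $(V,E)$. For all weights outside a finite union of quadric hypersurfaces, the flow irons $G$. It does so uniquely if, in addition, $G$ has a cut vertex or has no two edge-disjoint spanning trees.*

*Proof.* Let $xy$ be an edge, and let $S\subseteq V\setminus\{x,y\}$ contain a neighbor $z$ of $x$. After clearing denominators, $P(x,S)=P(y,S)$ is a quadratic equation in $w$. It is not an identity: its left side strictly increases with $w_{xz}$, and its right side does not involve $w_{xz}$. Exclude all these equations.

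Suppose that a closed set $A$ has several blocks. Take $xy\in A$, and let $S$ be the complement of its block. By Lemma 4.2, an excluded equation holds. Hence every closed set contains a spanning tree. Lemma 4.1 and Theorem 5.3 now show that the flow irons $G$.

If the limit is not unique, Lemma 5.5 gives two disjoint saturated sets, and hence two edge-disjoint spanning trees. The last paragraph of the previous proof also shows that $G$ then has no cut vertex. ∎

## 6 Validation

We now test the theorems on specific unweighted graphs.

### 6.1 Counterexamples

Attach a leaf $z$ to the vertex $o$ of a triangle $oxy$. Then $\mu_x-\mu_y=\frac14(\delta_x-\delta_y)$, so $\kappa_\ell(xy)=3/2$ for every metric. Mass $1/3$ must cross $oz$, so $\kappa_\ell(oz)\le4/3$. The curvature is never constant.

On the 4-cycle with lengths $s,t,s,t$, we have $T\ell=\ell/2$ for all $s,t>0$. So the limit depends on the initial metric.

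Existence can still fail at girth six.

**Theorem 6.1.** *There is an unweighted graph of girth 6 with no constant curvature metric. From every initial metric, some of its normalized edge lengths tend to zero exponentially.*

*Proof.* Start from an 80-regular bipartite graph of girth 6, such as the incidence graph of the projective plane of order 79, and call it the core. Attach 20 leaves to each core vertex to obtain a graph $B$.

The vertex set of $G$ is $V(B)\times\mathbb Z/8$. *Vertical* edges join $(v,j)$ to $(v,j+1)$. *Horizontal* edges join $(v,j)$ to $(v',3j)$ when $vv'\in E(B)$. This rule is symmetric because $3^2\equiv1\pmod 8$. Degrees are 102 above the core and 3 above the leaves.

**Girth.** A cycle of length at most 5 would have two or four horizontal edges. Its projection to $B$ reverses direction at least twice, and each reversal needs a vertical edge. So it has two horizontal edges, and two vertical segments of lengths $s,t\ge1$ with $t\equiv\pm3s\pmod8$. This forces $s+t\ge4$, a contradiction. The choice $(s,t)=(1,3)$ gives a 6-cycle.

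**Vertical edges.** Let $a$ equal $1$ on vertical edges above the core, $1/2$ on those above the leaves, and $\infty$ on horizontal edges. For the edge from $(v,j)$ to $(v,j+1)$, move the mass above $v$ by one step, and the mass above each neighbor of $v$ by three steps. Above the core and above a leaf, the costs are respectively
$$\frac12\Big(1+\frac{2+3\cdot80+\frac32\cdot20}{102}\Big)=\frac{187}{102},\qquad\frac12\Big(\frac12+\frac{1+3}3\Big)=\frac12\cdot\frac{187}{102}.$$
Thus $Ta\le\frac{187}{102}a$.

**Horizontal edges.** Let $b$ equal $0$ on vertical edges, $1$ above core edges, and $2/5$ above pendant edges. Then $d_b$ is the corresponding distance in $B$.

The edges of $B$ meeting a given edge $vv'$ form a double star, which is isometrically embedded because $B$ has girth 6. On it, let $f$ be the distance from $v$, counted positively through $v'$ and negatively otherwise. Lift $f$ to $G$ and apply (2). Above a core edge and a pendant edge, the resulting lower bounds on $Tb$ are
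$$1+\frac{78+20\cdot\frac25}{102}=\frac{188}{102},\qquad\frac25+\frac12\Big(\frac{80+18\cdot\frac25}{102}-\frac2{15}\Big)=\frac25\cdot\frac{194}{102}.$$
Thus $Tb\ge\frac{188}{102}b$.

Every metric satisfies $cb\le\ell\le c'a$ for some $c,c'>0$. By monotonicity, the ratio of a vertical to a horizontal length in $T^k\ell$ is $O((187/188)^k)$. ∎

### 6.2 Random graphs

Sparse random graphs contain short cycles, but these are far apart.

**Lemma 6.2.** *Let $G$ be unweighted and lean, with all degrees in $[D,QD]$, where $D\ge3$. Let $L\ge136Q^2$ be an integer. Suppose that distinct cycles of length less than $L$ are vertex-disjoint and not joined by an edge. Then the flow irons $G$ uniquely.*

*Proof.* Each vertex meets zero or two non-free edges. Each free edge has an endpoint that meets none, since a chord of a cycle of length less than $L$ is not free.

Suppose the conclusion fails, and take $a$ from Lemma 5.5. In Lemma 5.6 we have $|X|\ge\deg x-3$ and $|Y|\ge\deg y-3$. As $\rho<2$, it gives
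$$\sum_{u\in X}(\phi(u)-1)<Q\big(10+4D(a(xy)-1)\big).\tag{8}$$

We claim that some free edge has $a<1+30Q/D$. Take an edge with $a(xy)=1$. If it is free, we are done. Otherwise $|X|\ge D-2\ge D/3$. By (8), some $u\in X$ has $\phi(u)<1+30Q/D<L-5$, and $xu$ is the required edge.

Apply (8) to this free edge, taking as $x$ an endpoint that meets only free edges. One of the edges at $x$ has $a=\infty$. Hence $L-6<10Q+120Q^2$, contrary to the choice of $L$. ∎

**Theorem 6.3.** *For every $\varepsilon>0$ and $C\ge1$ there is $c>0$ such that, with probability tending to one, the flow uniquely irons the following $n$-vertex graphs.*

* *(a) A graph with independent edges whose probabilities lie in $[p,Cp]$, where $(1+\varepsilon)\log n\le np\le n^c$.*
* *(b) A uniformly random regular graph of fixed degree at least 3.*

*Proof.* We check the hypotheses of Lemma 6.2.

(a) By Chernoff's bounds, with high probability all degrees are at least 3 and within a factor $Q=Q(\varepsilon,C)$ of each other. Fix $L=\lceil136Q^2\rceil$ and $c=1/(2L+1)$. If the cycle condition fails, there is a subgraph with $v<2L$ vertices and $v+1$ edges. The expected number of these is $O((np)^{2L}/n)=o(1)$.

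If the cycle condition holds but $G$ is not lean (or not connected), some set of $s\le n/2$ vertices has at most $2s$ boundary edges. The probability of this is at most
$$\sum_{1\le s\le n/2}\Big[\frac{en}s\Big(\frac{enp}2\Big)^2e^{-(n-s)p}\Big]^s.$$
Choose $\sigma>0$ with $(1-\sigma)(1+\varepsilon)>1$. The bracket is $O(n(np)^2e^{-(1-\sigma)np})$ for $s\le\sigma n$, and $O((np)^2e^{-np/2})$ otherwise. It tends to zero uniformly, so the sum does too.

(b) We use three standard facts [18, 19]. The number of triangles is bounded in probability. With high probability, any fixed graph with more edges than vertices is absent. With high probability, every set $S$ of at most $n/2$ vertices has at least $h|S|$ boundary edges, for a constant $h>0$.

The second fact gives the cycle condition. If $G$ is not lean, some such $S$ has all its boundary edges in triangles, so $|S|$ is bounded in probability. The edges meeting $S$, with the triangles containing them, form a subgraph of minimum degree at least 2 with a vertex of degree at least 3. It has more edges than vertices, which the second fact excludes. ∎

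## 7 Deciding Convergence in Polynomial Time

The conditions of Theorem 5.3 can be tested without running the flow. We use two published results.

* Given bounds on the degree and height of an algebraic number, its minimal polynomial can be recovered from polynomially many binary digits, in time polynomial in the degree and the logarithm of the height [16].
* A linear program with real algebraic coefficients can be solved in time polynomial in its encoding size and the degree of a number field containing the coefficients [17].

**Theorem 7.1.** *For rational weights, one can decide in polynomial time whether the flow irons $G$ and whether it does so uniquely. If it irons $G$, a constant curvature metric can be computed exactly in polynomial time.*

*Proof.* By Kantorovich duality, $\ell\ge0$ belongs to $K_\lambda$ exactly when, for every edge $e=xy$, there is $f_e\in\mathbb R^V$ with
$$|f_e(s)-f_e(t)|\le\ell(st)\quad(st\in E),\qquad\sum_zf_e(z)\big(\mu_y(z)-\mu_x(z)\big)\ge\lambda\ell(e).$$
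For fixed $\lambda$ this is a linear system of polynomial size. With the extra constraint $\|\ell\|_1=1$, it is feasible exactly when $\lambda\le\lambda_*$. Bisection therefore yields any polynomial number of digits of $\lambda_*$.

Scale the weights to integers and write $w_x=\sum_zw_{xz}$. By total unimodularity, routings of $xy$ have entries in $(2w_xw_y)^{-1}\mathbb Z\cap[0,1]$. By Lemma 4.1, $\lambda_*$ is an eigenvalue of a matrix whose rows are routings. It thus has degree at most $|E|$ and polynomial logarithmic height, and [16] recovers it exactly.

We now solve $O(|E|)$ linear programs over $\mathbb Q(\lambda_*)$.

* An edge $e$ lies outside $R$ exactly when the system for $K$ is feasible with slack at least one in the last inequality for $e$.
* Condition (c) says that $K$ contains a vector $\ell^0\ge\mathbf 1$, and no vector with $\ell|_R=0$ and $\|\ell\|_1=1$.
* Given (c), uniqueness says that each coordinate in $R$ is constant on $\{\ell\in K:\sum_{e\in R}\ell(e)=1\}$.

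Finally, maximize $\|\ell\|_1$ over $\ell\in K$ with $\ell\ge\ell^0$ and $\ell|_R=\ell^0|_R$. By the proof of Theorem 5.3, the constant curvature metric with this restriction is feasible and dominates every feasible vector. It is therefore the unique optimum. ∎

## 8 Conclusion

The conclusion stated in [1] holds for a class of weighted graphs that can be recognized in polynomial time, and it then holds with an exponential rate. For unweighted graphs, seven is exactly the girth from which a constant curvature metric always exists.

Two questions on uniqueness remain open here. We do not know whether it holds at girth 7, 8 and 9 without the degree condition of Theorem 5.7(b). We also do not know whether it holds for almost all weights on every graph.
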